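# The Worst Case of the Greedy Algorithm for the Reverse Total Weighted Distance Problem on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Hung proposed a greedy algorithm for shortening the edges of a cycle within a budget so as to reduce its total weighted distance. They left its complexity open and argued that it needs at most one iteration per edge if the edge lengths are uniform. We determine its worst-case number of iterations, with ties broken by any fixed order of the edges. On cycles with $n$ vertices, this number is $\Theta(n^4)$ in general, $\Theta(n^3)$ if the vertex weights or the edge costs are uniform, and $\Theta(n^2)$ if both are. Every lower bound is attained with uniform edge lengths. On such cycles the algorithm may also achieve an arbitrarily small fraction of the optimal improvement, whereas one half of it can be secured in linear time.

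*2010 Mathematics Subject Classification.* 90B10; 90B80; 90C27.

*Keywords.* Reverse optimization - Greedy algorithm - Worst-case analysis - Cycle.

## 1. Introduction

In a reverse optimization problem, a decision maker spends a limited budget on the parameters of a network in order to improve its performance. When these parameters are edge lengths, a difficulty appears as soon as the network contains a cycle. Shortening one edge may reroute shortest paths, and so change the benefit of shortening the others. We first recall some work on problems of this kind.

Berman et al. [2] introduced the improvement of a minisum facility by network modification. Burkard et al. [3] proved that this reverse 1-median problem is NP-hard in general and solvable in linear time on a cycle. The reverse 2-median problem was treated on trees by Burkard et al. [4] and on cycles by Wang and Bai [7]. For reverse center problems, see Zhang et al. [8]. In these models, distances are measured to prescribed facilities.

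Nguyen and Hung [5] let every vertex act as a facility and obtained the reverse total weighted distance problem. They proved it NP-hard and reduced it on trees to a continuous knapsack problem. For cycles they gave a greedy method [5, Algorithm 2]. It shortens the edge with the best ratio of efficiency to cost until that efficiency changes, and then chooses again. This choice is a cost-scaled form of the Gauss–Southwell rule of coordinate descent; see Nutini et al. [6]. The complexity of the method was left open in [5]. For uniform edge lengths, it was argued there that each edge is reduced at most once, and that the problem is therefore solved in $O(n^3)$ time [5, Lemma 4.4 and Theorem 4.5]. We know of no later analysis.

This paper answers the open question with matching upper and lower bounds on the number of iterations. Uniform weights and uniform costs each save a factor of order $n$, but uniform lengths save nothing. In particular, we construct cycles with uniform lengths on which the method takes $\Omega(n^4)$ iterations. Thus Lemma 4.4 of [5] is false: its proof uses the uniformity of the lengths, which the first iteration destroys. The method need not return an optimal solution either. These results invalidate the proof of [5, Theorem 4.5], but they are not lower bounds for other algorithms.

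Sect. 2 states the problem, the algorithm and the main result. We prove the upper bounds in Sect. 3 and the lower bounds in Sect. 4. Sect. 5 compares the greedy solution with a linear time approximation on cycles with uniform lengths.

## 2. Problem Statement and Complexity Result

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges. Each vertex $v$ has a weight $w(v)\ge0$. Each edge $e$ has a length $\ell(e)>0$, a cost $c(e)>0$ and a bound $0\le\bar x(e)\le\ell(e)$. Given a budget $B$, a reduction $x$ is feasible if $0\le x\le\bar x$ and $\sum_e c(e)x(e)\le B$. Let $d_x$ be the distance with respect to $\ell-x$. We seek a feasible $x$ minimizing

$$F(x):=\sum_{u\in V}\sum_{v\ne u}w(v)d_x(u,v)=\sum_{\{u,v\}}\bigl(w(u)+w(v)\bigr)d_x(u,v).$$

Equivalently, we maximize the improvement $\Lambda(x):=F(0)-F(x)$. We call $w(u)+w(v)$ the weight of the pair $\{u,v\}$, and denote by $S$ the total weight of all pairs. Lengths, weights or costs are *uniform* if they are equal and positive.

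**Definition 2.1.** *Let $P_x(e)$ be the set of pairs having at least one shortest path through $e$ with respect to $\ell-x$. The efficiency $\Delta_x(e)$ is the total weight of these pairs. Moreover, $\Gamma_x(e)$ is the least further reduction of $e$ at which a new pair enters this set, or $\infty$ if there is none.*

As in [5], $\Delta_x(e)$ is the rate at which $F$ decreases when $e$ is shortened. On a cycle, $\Gamma_x(e)$ marks the next moment at which two vertices become antipodal. We omit the subscript $x$ when it is clear. An edge is *available* if $x(e)<\bar x(e)$, and *exhausted* otherwise. Its *ratio* is $\Delta(e)/c(e)$.

---

**Algorithm 1** The greedy algorithm of [5].

1. Set $x:=0$.
2. While $B>0$ and some edge is available, perform the following iteration.
   - Compute all efficiencies and take an available edge $e$ of largest ratio.
   - Set $\tau:=\min\{\Gamma_x(e),\ \bar x(e)-x(e),\ B/c(e)\}$.
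   - Set $x(e):=x(e)+\tau$ and $B:=B-c(e)\tau$.
3. Output $x$.

---

No rule for ties is specified in [5]. We break them by a fixed order of the edges, which may be arbitrary.

**Theorem 2.2.** *The largest number of iterations of Algorithm 1 on cycles with at most $n$ vertices is given in Table 1. All four entries remain valid if the edge lengths are required to be uniform.*

| | arbitrary costs | uniform costs |
|---|---|---|
| arbitrary weights | $\Theta(n^4)$ | $\Theta(n^3)$ |
| uniform weights | $\Theta(n^3)$ | $\Theta(n^2)$ |

Table 1: Worst-case number of iterations

Each iteration computes $n$ efficiencies. Hence the algorithm needs $\Omega(n^5)$ time in the worst case, even for uniform lengths.

## 3. The Upper Bounds

A *round* is a maximal sequence of consecutive iterations that start with the same set of available edges. There are at most $m$ rounds. Every iteration except the last one of its round ends because a new pair enters $P(e)$, where $e$ is the reduced edge. Our first two statements hold on every network.

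**Lemma 3.1.** *No pair leaves $P(e)$ while $e$ is reduced. If two consecutive iterations of a round reduce first $e$ and then $f\neq e$, then $c(f)<c(e)$.*

*Proof.* Reducing $e$ shortens all paths through $e$ equally and leaves the others unchanged. This gives the first claim.

Let $Q$ be the set of pairs entering $P(e)$ in the first iteration, and let $g$ be their total weight. Suppose that a pair enters $P(f)$ in this iteration. Then one of its paths has newly become shortest. That path contains $e$, and none of the previous shortest paths of the pair does. So the pair lies in $Q$.

Consequently, $\Delta(e)$ grows by $g$ and $\Delta(f)$ grows by at most $g$. If $c(f)\ge c(e)$, the ratio of $f$ cannot overtake that of $e$. The two ratios can be equal afterwards only if they were equal before, and then $e$ precedes $f$ in the fixed order. Thus $f$ would not be chosen. □

**Proposition 3.2.** *On a network whose costs take $\kappa$ distinct values, Algorithm 1 performs at most $m\kappa\bigl(\binom n2+1\bigr)$ iterations.*

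*Proof.* By Lemma 3.1, a round consists of at most $\kappa$ runs of iterations, each run reducing a single edge $e$. As $P(e)$ only grows during a run, the run has at most $\binom n2+1$ iterations. □

On cycles this gives $O(n^4)$ iterations, and $O(n^3)$ for uniform costs. In the rest of this section, $G$ is a cycle with uniform weights. We scale them so that every pair has weight $1$, and thus $S=\binom n2$.

**Proposition 3.3.** *On a cycle with uniform weights, Algorithm 1 performs at most $3n^3$ iterations.*

*Proof.* Say that edges $e$ and $f$ separate a pair if they lie on different arcs between its two vertices. A pair that is not separated contributes equally to $\Delta(e)$ and $\Delta(f)$. A separated pair always contributes to at least one of them. Hence, for any reductions $x$ and $x'$,

$$\Delta_x(e)\le\Delta_x(f)+\Delta_{x'}(e)+\Delta_{x'}(f).\tag{1}$$

Consider a round with $r$ iterations. Suppose that iteration $j$ chooses an edge $e_j$ with cost $c_j$ and ratio $\rho_j$, and raises its efficiency by $g_j$. By Lemma 3.1, $c_1\ge\dots\ge c_r$. For $j<r$, the edge $e_j$ remains available, so

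$$1\le g_j\le c_j(\rho_{j+1}-\rho_j).\tag{2}$$

Apply (1) to $e_j$ and $e_r$, where $x$ and $x'$ are the reductions at the start of iterations $j$ and $1$. Both edges are available at both moments. The greedy rule therefore yields

$$\rho_jc_j\le\rho_jc_r+\rho_1c_j+\rho_1c_r\le\rho_jc_r+2\rho_1c_j.$$

Thus $c_j\le2c_r$ whenever $\rho_j>4\rho_1$. Let $p$ be the last index with $\rho_p\le4\rho_1$. By (2),

$$\sum_{j<p}g_j\le c_1(\rho_p-\rho_1)\le3c_1\rho_1\le3S,\qquad \sum_{p<j<r}g_j\le2c_r\rho_r\le2S.$$

These sums cover all iterations except $p$ and $r$. Hence $r\le5S+2\le3n^2$, and there are at most $n$ rounds. □

If the costs are uniform too, we use the fact that efficiencies cannot have a sharp peak.

**Lemma 3.4.** *Let $A$ and $A'$ be disjoint sets of consecutive vertices joined by an edge $e$. Let $f$ be the other edge leaving $A$, and $f'$ the other edge leaving $A'$. For every reduction,*

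$$\max\{\Delta(f),\Delta(f')\}\ge\Delta(e)-|A||A'|.$$

*Proof.* Let $O:=V\setminus(A\cup A')$. For $o\in O$ and $u\in A\cup A'$, one arc from $o$ to $u$ passes through $f$ and the other through $f'$. Set $\sigma_o(u):=1,0,-1$ according as the first is shorter than, as long as, or longer than the second.

Only pairs with exactly one vertex in $A$ contribute to $\Delta(f)-\Delta(e)$, and each pair between $A$ and $A'$ contributes at least $-1$. Arguing in the same way for $f'$, we get

$$\Delta(f)-\Delta(e)\ge-|A||A'|+\sum_{o\in O}\sum_{u\in A}\sigma_o(u),$$

$$\Delta(f')-\Delta(e)\ge-|A||A'|-\sum_{o\in O}\sum_{u\in A'}\sigma_o(u).$$

As $u$ moves from $f$ through $A$ and $A'$ to $f'$, the value $\sigma_o(u)$ does not increase. So its average over $A$ is at least its average over $A'$. It follows that

$$\frac{\Delta(f)-\Delta(e)}{|A|}+\frac{\Delta(f')-\Delta(e)}{|A'|}\ge-|A'|-|A|.$$

Hence the two numerators cannot both be smaller than $-|A||A'|$. □

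**Proposition 3.5.** *On a cycle with uniform weights and uniform costs, Algorithm 1 performs at most $n^2$ iterations.*

*Proof.* Let $\rho\in[0,S]$ be the largest efficiency of an available edge. Every iteration except the last one of its round raises $\rho$ by at least $1$.

Deleting the available edges splits the cycle into blocks. Each round other than the final one ends by exhausting an edge $e$, which merges two blocks $A$ and $A'$. That iteration does not decrease $\Delta(e)$. By Lemma 3.4, it lowers $\rho$ by at most $|A||A'|$.

Two vertices are merged into a common block at most once, so these losses total at most $S$. Therefore at most $2S$ iterations are not the last of their round. The total is at most $2S+n=n^2$. □

## 4. The Lower Bounds on Cycles with Uniform Edge Lengths

Throughout this section, $q\ge2$ is an even integer. The budget is any amount sufficient for the iterations described. We first work with nonuniform lengths, and then let the algorithm create these lengths itself.

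Take a circle of length $2h+1$ with *base vertices* at the integer points $-h,\dots,h$, and let $\delta>0$ be small. A *gauge* at $p\in\{0,\dots,h-1\}$ is specified by two finite sets $X,Y$ of rationals. It consists of new vertices at the points

$$p+\tfrac14+\tfrac{\delta\alpha}2\quad(\alpha\in X),\qquad p-h-\tfrac14-\tfrac{\delta\beta}2\quad(\beta\in Y).$$

These two nearly antipodal clusters subdivide two edges of the base cycle. We call the pieces *short edges*, and the undivided edges *unit edges*. Different gauges use different values of $p$.

A unit edge is *inner* for the gauge if it lies in $[p-h,p]$, and *outer* otherwise. The *reading* $y$ of the gauge is the total reduction of its inner edges minus that of its outer edges, divided by $\delta$. The numbers $\alpha+\beta$ are its *thresholds*.

**Lemma 4.1.** *Fix the gauges and a number $K$. For sufficiently small $\delta$, the following holds whenever the unit edges are reduced by at most $K\delta$ in total. For the pair $(\alpha,\beta)$ of a gauge, the inner arc is shortest if and only if $y\ge\alpha+\beta$, and the outer arc is shortest if and only if $y\le\alpha+\beta$. Every other pair has a unique shortest path, which does not depend on the reduction.*

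*Proof.* For the pair $(\alpha,\beta)$, the inner arc exceeds the outer arc in length by $\delta(\alpha+\beta-y)$. In the limit $\delta=0$, the only antipodal pairs are those between the two clusters of one gauge. This gives the last claim. □

We always take $\delta$ small enough for Lemma 4.1 to cover all feasible reductions of unit edges, and for these to total less than $1$.

**Lemma 4.2.** *Consider an instance on such a cycle, with positive weights, in which only unit edges are available. There is an instance with the same vertices and weights, and with uniform lengths, on which Algorithm 1 performs at least as many iterations.*

*Proof.* Give each short edge $e$ the length $1$, the bound $1-\ell(e)$ and a small cost $c_0$. Add the cost of exhausting these edges to the budget.

Every edge is always a shortest path between its ends. Its efficiency therefore lies between $2\min_v w(v)$ and $S$. For small $c_0$, the algorithm exhausts all short edges before it touches any other edge. It has then reached the original instance. □

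The *counter with offset $\omega$* is the gauge at $p=0$ with

$$X=\Bigl\{\omega+\tfrac{iq}{q^2+1}:0\le i<q\Bigr\},\qquad Y=\Bigl\{\tfrac{j}{q^2+1}:1\le j\le q\Bigr\}.$$

It has $q^2$ distinct thresholds in $(\omega,\omega+1)$. Whenever its reading reaches one of them, from either side, a pair enters $P(e)$ for the reduced edge $e$, and an iteration ends. Thus every *sweep* of the reading across $[\omega,\omega+1]$ takes at least $q^2$ iterations.

The main construction forces $q^2$ sweeps. The algorithm passes through $q$ edges of decreasing cost, which lie alternately on the two sides of the counter. It then exhausts two auxiliary edges, which almost restore the efficiencies of those $q$ edges. This can be repeated $q$ times.

**Theorem 4.3.** *For every even $q\ge2$, there is an instance on a cycle with $21q+2$ vertices, uniform lengths and positive weights on which Algorithm 1 performs at least $q^4$ iterations.*

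*Proof.* Set $h:=8q$, $a:=q+1$ and $b:=aq+1$. We use three gauges.

- The *counter* has offset $3q$ and reading $y_1$.
- The *reset gauge* is at $p=3q$, with $X=\{-5qi-1:0\le i<q\}$, $Y=\{0\}$ and reading $y_2$. Its vertices have weight $b/2$.
- The *clock* is at $p=5q$, with $X=\{7qi+3q:0\le i<q\}$, $Y=\{1,\dots,q\}$ and reading $y_3$. Its vertices have weight $a/2$.

There are $(16q+1)+2q+(q+1)+2q=21q+2$ vertices. The base vertex $0$ has a large weight $M$. For now, all remaining vertices have weight $0$.

The available edges are listed in Table 2, where $1\le j\le q$ and $0\le i<q$.

| edge | position | bound | counter | reset gauge | clock |
|---|---|---|---|---|---|
| $e_j$, $j$ odd | $[-2j-1,-2j]$ | $4q^2\delta$ | inner | inner | inner |
| $e_j$, $j$ even | $[2j,2j+1]$ | $4q^2\delta$ | outer | inner | inner |
| $z_i$ | $[4q+i,4q+i+1]$ | $6q\delta$ | outer | outer | inner |
| $z_i'$ | $[-7q+i,-7q+i+1]$ | $3q\delta$ | inner | outer | outer |

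Table 2: The available edges

*The schedule.* We shall choose the costs so that the algorithm performs stages $i=0,\dots,q-1$. Stage $i$ consists of the following steps.

1. Reduce $e_1$ by $(3q+1)\delta$.
2. Reduce each of $e_2,\dots,e_q$ in turn by $\delta$.
3. Exhaust $z_i$.
4. Exhaust $z_i'$.

No $e_j$ is exhausted in these stages, since $q(3q+1)<4q^2$. Table 3 gives the readings.

| moment | $y_1$ | $y_2+5qi$ | $y_3-7qi$ |
|---|---|---|---|
| start | $0$ | $0$ | $0$ |
| after $e_j$, $j$ odd | $3q+1$ | $3q+j$ | $3q+j$ |
| after $e_j$, $j$ even | $3q$ | $3q+j$ | $3q+j$ |
| after $z_i$ | $-3q$ | $-2q$ | $10q$ |
| after $z_i'$ | $0$ | $-5q$ | $7q$ |

Table 3: The readings in stage $i$

The step of each $e_j$ sweeps the counter and ends exactly at the clock threshold $7qi+3q+j$. The step of $z_i$ crosses the reset threshold $-5qi-1$. No other threshold of the clock or the reset gauge is met in this stage.

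Let $\nu$ be the number of clock thresholds that are at most $y_3$. Let $\mu$ be the number of reset thresholds that are at least $y_2$. Put $t:=a\nu-b\mu$, and write $\Delta_0$ for the initial efficiencies. The pairs of the counter have weight $0$, so Lemma 4.1 gives

$$\begin{aligned}\Delta(e_j)&=\Delta_0(e_j)+t,\\ \Delta(z_k)&=\Delta_0(z_k)+t+2b\mu,\\ \Delta(z_k')&=\Delta_0(z_k')-t.\end{aligned}\tag{3}$$

There are two exceptions, because a tied pair counts for both arcs. When $y_3$ equals a threshold, $\Delta(z_k')$ still has its previous value. When $y_2$ equals a threshold, $\Delta(e_j)$ still has its previous value.

*The costs.* The number of vertices whose shortest path from $0$ uses $e_j$ is $10q-2j+1$ for odd $j$, and $10q-2j$ for even $j$. For $z_i$ it is $5q-i$. We may therefore fix $M$ so large that

$$\Delta_0(e_1)>\dots>\Delta_0(e_q)>\Delta_0(z_i)+2bq\qquad(0\le i<q).\tag{4}$$

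Define

$$\varphi_j(t):=\frac{\Delta_0(e_j)+t}{c(e_j)},\qquad \psi_i(t):=\frac{\Delta_0(z_i)+2bi+t}{c(z_i)},\qquad t_j:=a(j-1)+\tfrac12.$$

Set $c(e_1):=1$. Determine the other costs, for $1\le j<q$ and $0\le i<q$, by

$$\varphi_{j+1}(t_j)=\varphi_j(t_j),\qquad \psi_i(t_q)=\varphi_q(t_q),\qquad \frac{\Delta_0(z_i')+i+1}{c(z_i')}=\varphi_1\bigl(-i-\tfrac12\bigr).$$

By (4), all costs are positive and $c(e_1)>\dots>c(e_q)>c(z_i)$. Let $\varphi:=\max_j\varphi_j$, which is strictly increasing, and let $t_0:=-\infty$. Comparing slopes, we obtain two facts.

(a) For $t_{j-1}<t<t_j$, the maximum $\varphi(t)$ is attained only by $\varphi_j$.

(b) We have $\psi_i(t)<\varphi(t)$ for $t<t_q$, and $\psi_i(t)>\varphi(t)$ for $t>t_q$.

Up to the end of stage $k$, the schedule keeps $t\ge-k-1$. Together with (3) and (a), this gives a third fact.

(c) While $z_k'$ is available, its ratio is at most $\varphi(-k-\frac12)$.

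*The choices of the algorithm.* We show that the scheduled edge has strictly the largest ratio at every moment of its step, including the start and excluding the end. Consider stage $i$.

1. *The step of $e_j$.* Here $\nu=qi+j-1$ and $\mu=i$, so $t=a(j-1)-i$. This lies in $(t_{j-1},t_j)$, because $0\le i<q$ and $a=q+1$. By (a), $e_j$ has ratio $\varphi(t)$ and beats the other edges $e_{j'}$. For $k\ge i$, the ratio of $z_k$ is at most $\psi_k(t)$, which is less than $\varphi(t)$ by (b). Since $t\ge-i$, the ratio of $z_k'$ is less than $\varphi(t)$ by (c).

2. *The step of $z_i$.* It starts with $\mu=i$ and $t=aq-i>t_q$, and ends with $\mu=i+1$ and $t=-i-1$. No $\Delta(z_k)$ decreases during this step. Hence the ratio of $z_i$ is always at least $\psi_i(aq-i)>\varphi(aq-i)$. Each $e_j$ has ratio at most $\varphi(aq-i)$, and by (c) so does each available $z_k'$. For $k>i$, the ratio of $z_k$ is at most its final value, which is at most $\psi_k(-i-1)<\varphi(-i-1)$.

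3. *The step of $z_i'$.* Here $\mu=i+1$ and $t=-i-1$, so $z_i'$ has ratio $\varphi(-i-\frac12)$. By (3), (b) and (c), every other available edge has ratio at most $\varphi(-i-1)$.

These comparisons amount to finitely many strict inequalities. They persist if we keep the costs and replace every zero weight by a sufficiently small positive weight.

Each step ends at a clock threshold or by exhaustion, and hence at the end of an iteration. The algorithm therefore follows the schedule. It makes $q^2$ sweeps, each taking at least $q^2$ iterations. Lemma 4.2 makes the lengths uniform. □

For the two cubic entries of Table 1, it suffices to force $q$ sweeps.

**Proposition 4.4.** *There are cycles with uniform lengths and uniform weights on which Algorithm 1 performs $\Omega(n^3)$ iterations.*

*Proof.* Take $h:=q$, the counter with offset $0$, and all weights equal to $\frac12$. Then $n=4q+1$. Let the available edges be unit edges $e_1,\dots,e_q$, inner for odd $j$ and outer for even $j$. Set $\bar x(e_j):=\delta$ and $c(e_j):=n^{2j}$.

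All efficiencies lie in $[1,n^2)$, so these edges are exhausted one after another in the given order. Each of them sweeps the counter, which gives at least $q^3$ iterations. Now apply Lemma 4.2. □

Lemma 4.2 does not preserve uniform costs. In that case we use the weights to make the short edges go first.

**Proposition 4.5.** *There are cycles with uniform lengths, uniform costs and positive weights on which Algorithm 1 performs $\Omega(n^3)$ iterations.*

*Proof.* Let $r:=Cq$, where $C$ is a large integer constant. Take $h:=30r$ and the counter with offset $0$, so that $n=O(q)$. Give each short edge $e$ the length $1$ and the bound $1-\ell(e)$, and let all costs be $1$.

The three *heavy* base vertices $5r$, $25r$ and $-15r$ get weight $1$. All other vertices get weight $n^{-2}$. Then $H(e)\le\Delta(e)<H(e)+1$, where $H(e)$ counts the ordered pairs $(s,v)$ such that $s$ is heavy and $\{s,v\}\in P(e)$.

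At every moment, each arc between base vertices differs in length by $O(q)$ from the same arc in the base cycle. Also, there are only $2q$ further vertices. Hence an edge at base position $\theta$ has

$$H(e)=\sum_{s\text{ heavy}}\bigl(h-\operatorname{dist}(s,\theta)\bigr)+O(q).$$

Here distances are taken in the base cycle, and the error term does not depend on $C$. Up to $O(q)$, this gives

$$H(e)=\begin{cases}45r&\text{for the short edges},\\ 45r+\theta&\text{for }\theta\in I_1:=[-4r,-r],\\ 25r+\theta&\text{for }\theta\in I_2:=[16r,19r].\end{cases}$$

For large $C$, every short edge thus has a larger efficiency than every edge in $I_1\cup I_2$, at all times.

Consider the cycle after the short edges are exhausted. In either interval, the shortest paths from two heavy vertices run in the negative direction, and those from the third run in the positive direction. So $H$ increases by exactly $1$ from each edge to the next. For large $C$, it takes every integer value in $[42r,43r]$ on both intervals.

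For $1\le j\le q$, choose an edge $e_j$ with $H(e_j)=43r-j$ in this cycle. Take it from $I_1$ for odd $j$ and from $I_2$ for even $j$. Give these edges the bound $\delta$, and all other unit edges the bound $0$.

The algorithm first exhausts the short edges. After that, $H$ does not change, by Lemma 4.1. So $e_1,\dots,e_q$ are exhausted in this order. They are alternately inner and outer, and each sweeps the counter. □

**Proposition 4.6.** *There are cycles with uniform lengths, weights and costs on which Algorithm 1 performs $\Omega(n^2)$ iterations.*

*Proof.* Take a cycle with $n\ge4$ edges of length $1$, and put $\eta:=1/(4n)$. The edges of a path $R$ with $\lfloor n/4\rfloor$ edges have the bound $\gamma:=\frac34-\eta$. All other bounds are $0$. By Lemma 3.1, a chosen edge is reduced until it is exhausted.

Suppose that $e$ is chosen after $k$ edges of $R$ have been exhausted. At least $k/2$ of them lie between $e$ and one end $o$ of $R$. For $1\le i\le k/2$, choose a vertex $u_i$ on this side with exactly $i$ exhausted edges between $o$ and $u_i$. The length $\lambda_i$ of $R$ from $o$ to $u_i$ satisfies

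$$\lambda_i\equiv i\bigl(\tfrac14+\eta\bigr)\pmod 1.$$

These residues are distinct. Any four consecutive ones divide $\mathbb R/\mathbb Z$ into gaps of length at most $\frac14+\eta<\gamma/2$.

Let $L$ be the current length of the cycle. While $e$ is reduced, the $\lambda_i$ stay fixed and $L/2$ decreases by $\gamma/2$. So there are at least $\lfloor k/8\rfloor$ distinct moments at which some $L/2-\lambda_i$ becomes an integer.

The antipode of $u_i$ lies outside $R$, at distance $L/2-\lambda_i$ from $o$. At each such moment it reaches a vertex, and an iteration ends. Summing over $0\le k<\lfloor n/4\rfloor$ gives $\Omega(n^2)$ iterations. □

Together with Propositions 3.2, 3.3 and 3.5, the results of this section prove Theorem 2.2.

## 5. The Quality of the Greedy Solution

The many iterations of Algorithm 1 do not guarantee a good solution.

**Example 5.1.** *Consider the cycle $(s,u,t,v)$ with unit lengths. Let $w(s)=1$, let the other weights be $0$, and let $B=1$. For $0<\eta<\frac12$, the remaining data are in Table 4.*

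| edge | $(s,v)$ | $(u,t)$ | $(s,u)$ | $(t,v)$ |
|---|---|---|---|---|
| cost | $1$ | $1$ | $1/\eta$ | $1$ |
| bound | $\eta$ | $1$ | $\eta$ | $0$ |

Table 4: Costs and bounds of the edges

*The available edges have ratios $2$, $1$ and $2\eta$. The algorithm exhausts $(s,v)$ and gains $2\eta$. Now $(u,t)$ has efficiency $0$. The rest of the budget goes to $(s,u)$ and gains $\eta(1-\eta)$. The improvement is less than $3\eta$, whereas exhausting $(u,t)$ gives improvement $1$.*

One obtains a constant guarantee by never updating the efficiencies, that is, by applying to the cycle the knapsack formulation used for trees in [5]. Scale the uniform lengths to $1$. Let $\bar\Delta(e)$ be the initial efficiency of $e$, with antipodal pairs counted at half their weight. If $m_e$ is the center of $e$, then

$$\bar\Delta(e)=\sum_{s\in V}w(s)\bigl(\tfrac n2-d_0(s,m_e)\bigr).$$

All these values can be found in linear time by prefix sums. Maximizing $\bar\Lambda(x):=\sum_e\bar\Delta(e)x(e)$ over the feasible reductions is a continuous knapsack problem, which is solvable in linear time [1].

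**Theorem 5.2.** *On a cycle with uniform lengths, a feasible reduction maximizing $\bar\Lambda$ achieves at least one half of the optimal improvement. No larger constant holds for this method.*

*Proof.* For the guarantee, it suffices to show that $\bar\Lambda(x)\le\Lambda(x)\le2\bar\Lambda(x)$ for every feasible $x$.

Fix a vertex $s$ and an integer $1\le k\le n/2$. The two paths with $k$ edges starting at $s$ end at vertices $v$ and $v'$. Let $\xi$ and $\xi'$ be the total reductions on these paths.

If $k<n/2$, the other path from $s$ to $v$ passes through $v'$, so its modified length is at least $k-\xi'$. Hence the distance from $s$ to $v$ drops by at least $\xi$ and at most $\max\{\xi,\xi'\}$. By symmetry, the distances to $v$ and $v'$ together drop by an amount between $\xi+\xi'$ and $2(\xi+\xi')$.

If $k=n/2$, then $v=v'$. Its distance from $s$ drops by $\max\{\xi,\xi'\}$, which lies between $(\xi+\xi')/2$ and $\xi+\xi'$.

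Multiply these estimates by $w(s)$ and sum over $s$ and $k$. The lower estimates add up to $\bar\Lambda(x)$, and the upper ones to $2\bar\Lambda(x)$.

For sharpness, let $n\ge4$ be even and $B=1$. Let one vertex $s$ have weight $1$ and all others weight $0$. Two edges are available, both with bound $1$. The first is incident to the antipode of $s$ and has cost $1$. The second is incident to $s$ and has cost $n-2$.

Their values of $\bar\Delta$ are $\frac12$ and $\frac{n-1}2$, so the whole budget goes to the second edge. This gains $\frac{n}{2(n-2)}$, which tends to $\frac12$. Exhausting the first edge gains $1$. □

## 6. Conclusion

We have determined the worst-case number of iterations of the greedy algorithm for the reverse total weighted distance problem on cycles, with ties broken by a fixed order. It is $\Theta(n^4)$, and each of the assumptions of uniform weights and uniform costs lowers the exponent by one. Uniform edge lengths neither lower the exponent nor ensure a constant fraction of the optimal improvement. For such lengths, however, a single knapsack problem secures one half of that improvement in linear time. On general networks the algorithm stops after $O(m^2n^2)$ iterations, and it remains open whether this bound is attained on dense graphs.

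## References

[1] Balas, E., Zemel, E.: An algorithm for large zero-one knapsack problems. Operations Research **28**, 1130-1154 (1980).

[2] Berman, O., Ingco, D.I., Odoni, A.: Improving the location of minisum facilities through network modification. Annals of Operations Research **40**, 1-16 (1992).

[3] Burkard, R.E., Gassner, E., Hatzl, J.: A linear time algorithm for the reverse 1-median problem on a cycle. Networks **48**, 16-23 (2006).

[4] Burkard, R.E., Gassner, E., Hatzl, J.: Reverse 2-median problem on trees. Discrete Applied Mathematics **156**, 1963-1976 (2008).

[5] Nguyen, K.T., Hung, N.T.: The reverse total weighted distance problem on networks with variable edge lengths. Filomat **35**, 1333-1342 (2021).

[6] Nutini, J., Schmidt, M., Laradji, I.H., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss-Southwell rule than random selection. arXiv:1506.00552 (2015).

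[7] Wang, Q., Bai, Y.: An efficient algorithm for reverse 2-median problem on a cycle. Journal of Networks **5**, 1169-1176 (2010).

[8] Zhang, J., Liu, Z., Ma, Z.: Some reverse location problems. European Journal of Operational Research **124**, 77-88 (2000).
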